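# Sharp mixing lower bounds for space-time Markov chains with monotone pointwise updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koch and Robert (2019) proved that a max-autoregressive chain of random functions on the sphere is geometrically ergodic. We ask whether the maximum can be replaced by another update that acts site by site and preserves order. For such updates on $d$ sites, with slopes at least $c\in(0,1)$ and an invariant density, $\beta$-mixing takes at least $(\log d-O(1))/(2\log(1/c))$ steps, whatever the spatial dependence of the innovations. Gaussian autoregressions attain this bound. On a compact metric space, updates with slopes locally bounded away from zero never give a $\beta$-mixing chain if the invariant law has non-singular marginals of arbitrarily large dimension. For homogeneous, monotone and contracting updates driven by the non-constant innovations of Koch and Robert, their theorem holds if and only if the update is flat on some interval. If the maximum is replaced by an $\ell^p$-norm, $1\le p<\infty$, the transition probabilities from almost every state remain singular with respect to the invariant law for ever.

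## 1 Introduction

Among the space-time max-stable models of Embrechts et al. (2016) are the Markov chains
$$X(t,x)=\max\{aX(t-1,Rx),(1-a)Z(t,x)\},\tag{1}$$
where $x$ lies on the unit sphere $\mathbb S^2$, $R$ is a rotation, $a\in(0,1)$ and the $Z(t,\cdot)$ are independent copies of a max-stable process. For von Mises–Fisher storms, Koch and Robert (2019, Theorem 3) showed that this chain is geometrically ergodic in a weighted total variation norm. Their Remark 2 extends the result to other innovations and other compact sets. Such a property is unusual in infinite dimension, where probability measures tend to be mutually singular. For functional autoregressions, it has recently been obtained by requiring the update to be smoothing relative to a Gaussian noise (Suzuki and Terada, 2026). Nothing is smoothed in (1), since each new value depends on a single old one.

We study how far the result extends when this pointwise structure is kept and the maximum is replaced by another non-decreasing update. We obtain three results.

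- On $d$ sites, if the invariant law has a density, no such chain mixes faster than a Gaussian autoregression. This holds up to a number of steps independent of $d$ for the $\beta$-mixing time, given a lower bound on the slopes. It holds exactly for the mutual information, given a finite negative Lyapunov exponent (Theorem 1).
- On a compact metric space, if the slopes are locally bounded away from zero and the invariant law has non-singular marginals of arbitrarily large dimension, then the chain is not $\beta$-mixing at any rate (Theorem 2). No moment, independence between sites or invariance under $R$ is assumed.
- For homogeneous contracting updates and a class of max-stable innovations, the conclusion of Koch and Robert holds exactly when the update has a flat piece (Theorem 3).

The closest earlier results that we know of concern linear updates. For these, the information bound in Theorem 1 amounts to the entropy power inequality (Stam, 1959), which Liang et al. (2024) use in this way for the Ornstein–Uhlenbeck process. Singularity for linear recursions is related to the scarcity of admissible translations in infinite dimension (Sudakov, 1959) and, for Gaussian noise, to the Feldman–Hájek theorem. These arguments rely on additivity. The non-mixing autoregression of Andrews (1984) relies instead on discrete innovations. From Knothe (1957) and from the proof of the entropy power inequality by Rioul (2017), we borrow the idea of combining a triangular transport map with the arithmetic–geometric mean inequality. Here it yields a statistic that detects the dependence between two dates for nonlinear updates.

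Section 2 introduces the models. The lower bounds are proved in Section 3, and Section 4 applies them to variants of (1). Section 5 concludes. We write $\|\nu-\nu'\|_{TV}=\sup_B|\nu(B)-\nu'(B)|$, so that singular probability measures are at distance 1. The standard normal distribution function is $\Phi$, and $\mathcal L(\xi)$ is the law of $\xi$. The *slopes* of a function are its difference quotients.

## 2 Monotone pointwise recursions

Let $\mathcal K$ be a compact metric space, $R$ a homeomorphism of $\mathcal K$ and $I\subset\mathbb R$ an open interval. Let $\mathcal C$ be the Polish space of continuous functions from $\mathcal K$ to $I$, with the uniform topology.

**Definition 1.** Let $F_t$, $t\in\mathbb Z$, be independent and identically distributed random continuous maps from $\mathcal K\times I$ to $I$, non-decreasing in the second variable. The associated *monotone pointwise recursion* is the Markov chain on $\mathcal C$ given by
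$$X(t,x)=F_t(x,X(t-1,Rx)).\tag{2}$$
It is *strict* if, almost surely (a.s.), for every compact interval $I_0\subset I$, the slopes on $I_0$ of the maps $F_1(x,\cdot)$, $x\in\mathcal K$, have a positive infimum.

This infimum may be random, so it suffices that $\partial_uF_1(x,u)$ be continuous and positive. Iterating (2) gives
$$X(t,x)=F_{s,t}(x,X(s,R^{t-s}x)),\qquad s<t,$$
where $F_{s,t}$ is a function of $F_{s+1},\dots,F_t$. It inherits continuity, monotonicity and strictness from them.

Let $\mathcal P$ be the transition kernel and $\pi$ an invariant probability measure. For the stationary chain with marginal $\pi$, set
$$\beta(n)=\|\mathcal L(X(0,\cdot),X(n,\cdot))-\pi\otimes\pi\|_{TV}=\int\|\mathcal P^n(h,\cdot)-\pi\|_{TV}\,\pi(\mathrm dh).$$
These are the usual absolute regularity coefficients (Bradley, 2005, Section 3.1), and the chain is *$\beta$-mixing* if $\beta(n)\to0$. Let $\mathcal I(n)$ be the mutual information between $X(0,\cdot)$ and $X(n,\cdot)$, that is, the relative entropy of their joint law with respect to $\pi\otimes\pi$.

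Fix $\gamma\in(0,1)$, and put $L(h)=\|h\|_\infty^\gamma$ and $\|\varphi\|_L=\sup_h|\varphi(h)|/(1+L(h))$. The property proved by Koch and Robert is that, for some $C>0$ and $\rho\in(0,1)$,
$$\|\mathcal P^n\varphi-\pi(\varphi)\|_L\le C\rho^n\|\varphi-\pi(\varphi)\|_L\tag{3}$$
for all $n$ and all measurable $\varphi$ with $\|\varphi\|_L<\infty$. It implies convergence in total variation from every state and, since $\pi(L)<\infty$, geometric decay of $\beta(n)$.

We need a notion of dimension for a random function.

**Definition 2.** The *rank* of a random continuous function $Y$ on $\mathcal K$, or of its law, is the supremum of the integers $d$ for which there are sites $x_1,\dots,x_d$ such that $\mathcal L(Y(x_1),\dots,Y(x_d))$ is not singular with respect to Lebesgue measure.

If $\mathcal K$ is infinite, any process with finite-dimensional densities has infinite rank. So does the innovation used by Koch and Robert,
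$$Z(x)=\sup_{i\ge1}U_if(x;\mu_i),\qquad f(x;\mu)=\frac{\kappa}{4\pi\sinh\kappa}e^{\kappa\langle\mu,x\rangle},\qquad\kappa>0,\tag{4}$$
where $(U_i,\mu_i)$ is a Poisson process on $(0,\infty)\times\mathbb S^2$ with intensity $u^{-2}\mathrm du\,\mathrm d\mu$.

To see this, take distinct $x_1,\dots,x_d$. Choose $\delta>0$ and disjoint open caps $V_k\ni x_k$ such that $f(x_k;\mu)>(1+\delta)f(x_k;\mu')$ whenever $\mu\in V_k$, $\mu'\in V_l$ and $l\ne k$. With positive probability, the Poisson process has exactly $d$ points in $(e^{-2\kappa},\infty)\times\mathbb S^2$, one in each set $(1,1+\delta)\times V_k$. Label them accordingly. On this event $Z(x_k)=U_kf(x_k;\mu_k)$ for all $k$, and conditionally on it this vector has a density.

## 3 Lower bounds on mixing

Both theorems of this section rest on the following lemma. The maps $\psi_k$ in it may depend on each other in any way.

**Lemma 1.** *Let $\xi$ be a random vector in $I^d$ with density $p$. Let $\psi=(\psi_1,\dots,\psi_d)$ be a family of random continuous non-decreasing maps from $I$ to $I$, independent of $\xi$. Assume that $\eta=(\psi_k(\xi_k))_{k\le d}$ has a density $q$, and put $J=(\prod_k\psi_k'(\xi_k))^{1/d}$.*

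*(i) Let $\eta^*$ be a copy of $\eta$ independent of $\xi$. For all $\varepsilon\in(0,1]$ and $s\ge0$,*
$$\|\mathcal L(\xi,\eta)-\mathcal L(\xi,\eta^*)\|_{TV}\ge\mathbb P\big(q(\eta^*)\ge e^{-sd}p(\xi)\big)-\mathbb P(J<\varepsilon)-\frac{300e^{2s}}{\varepsilon^2d}.$$

*(ii) Suppose that $p(\xi)$ and $q(\eta)$ have the same law, that $\log J$ is integrable and that $r=\exp(\mathbb E\log J)<1$. Then the mutual information between $\xi$ and $\eta$ is at least $-\frac d2\log(1-r^2)$.*

*Proof.* Let $p_k$ and $P_k$ be the conditional density and distribution function of $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$. Define $q_k$ and $Q_k$ likewise from $\eta$. Put
$$G_k=\Phi^{-1}(P_k(\xi_k)),\qquad H_k=\Phi^{-1}(Q_k(\eta_k)).$$
The vector $G$ is a function of $\xi$, the vector $H$ is a function of $\eta$, and each is standard Gaussian in $\mathbb R^d$ (Rosenblatt, 1952). Our statistic is $\langle G,H\rangle$.

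Let $\mathcal F_k=\sigma(\psi,\xi_1,\dots,\xi_k)$. The functions $P_k$, $Q_k$ and $\psi_k$ are $\mathcal F_{k-1}$-measurable, and $G_k$ is independent of $\mathcal F_{k-1}$. With $P_k^{-1}$ the quantile function, we have a.s.
$$H_k=b_k(G_k),\qquad b_k=\Phi^{-1}\circ Q_k\circ\psi_k\circ P_k^{-1}\circ\Phi .$$
The map $b_k$ is $\mathcal F_{k-1}$-measurable and non-decreasing. As $\mathbb EH_k^2=1$, it is a.s. square integrable for the Gaussian measure, and hence finite everywhere.

Since $\xi$ and $\eta$ have densities, Lebesgue's differentiation theorems show that, a.s., $P_k'(\xi_k)=p_k(\xi_k)>0$, $Q_k'(\eta_k)=q_k(\eta_k)>0$ and $\psi_k'(\xi_k)$ exists. As $P_k$ is continuous, $P_k^{-1}$ then has derivative $1/p_k(\xi_k)$ at $P_k(\xi_k)$. The pointwise chain rule gives
$$B_k:=b_k'(G_k)=\psi_k'(\xi_k)\frac{q_k(\eta_k)}{p_k(\xi_k)}e^{(H_k^2-G_k^2)/2}.$$
Multiplying over $k$, we obtain
$$\bar B:=\Big(\prod_kB_k\Big)^{1/d}=Je^{\Delta+\Theta},\qquad\Delta=\frac1d\log\frac{q(\eta)}{p(\xi)},\qquad\Theta=\frac{|H|^2-|G|^2}{2d}.\tag{5}$$
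Both $|G|^2$ and $|H|^2$ have mean $d$ and variance $2d$, so $\mathbb E\Theta=0$ and $\mathbb E\Theta^2\le2/d$.

If $b$ is non-decreasing and square integrable for the Gaussian measure, Tonelli's theorem applied to $y(b(y)-b(0))$ yields
$$\int yb(y)\Phi'(y)\,\mathrm dy=\int\Phi'(y)\,\mathrm db(y)\ge\int b'(y)\Phi'(y)\,\mathrm dy.$$
Therefore
$$M_k:=\mathbb E[G_kH_k\mid\mathcal F_{k-1}]\ge\mathbb E[B_k\mid\mathcal F_{k-1}].\tag{6}$$

(i) Put $\delta=\varepsilon e^{-s}\le1$. The conditions $\Delta\ge-s$ and $\langle G,H\rangle\le\delta d/8$ define a Borel set $A$ of values of $(\xi,\eta)$. Under the product law, $\langle G,H\rangle$ has mean 0 and variance $d$. Hence
$$\mathbb P((\xi,\eta^*)\in A)\ge\mathbb P\big(q(\eta^*)\ge e^{-sd}p(\xi)\big)-\frac{64}{\delta^2d}.\tag{7}$$

Under the joint law, we consider three exceptional events.

1. Let $W=\prod_k(B_k/M_k)$, where a factor is set to 0 if $M_k=0$; in that case $B_k=0$ a.s. By (6) and successive conditioning, $\mathbb EW\le1$. Thus $\mathbb P(W>2^d)\le2^{-d}\le1/d$.
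2. By Chebyshev's inequality, $\mathbb P(\Theta<-\log2)\le5/d$.
3. The variables $G_kH_k-M_k$ are martingale differences with variance at most $\mathbb E[G_k^2H_k^2]\le3$. Thus $\mathbb P(\langle G,H\rangle-\sum_kM_k\le-\delta d/8)\le192/(\delta^2d)$.

Suppose that none of them occurs, that $J\ge\varepsilon$ and that $\Delta\ge-s$. Then (5) gives $\bar B\ge\delta/2$, and so
$$\frac1d\sum_kM_k\ge\Big(\prod_kM_k\Big)^{1/d}\ge\frac{\bar B}2\ge\frac\delta4 .$$
It follows that $\langle G,H\rangle>\delta d/8$. Consequently,
$$\mathbb P((\xi,\eta)\in A)\le\mathbb P(J<\varepsilon)+\frac{198}{\delta^2d}.$$
Subtracting this from (7) proves (i).

(ii) By (6) and the arithmetic–geometric mean inequality, $\mathbb E\bar B\le d^{-1}\mathbb E\langle G,H\rangle\le1$. By (5), $\Delta\le\bar B-\log J-\Theta$, so $\Delta^+$ is integrable.

Now $\Delta$ is the difference of two real variables with the same law. Truncating both to $[-m,m]$ gives a difference with mean zero, whose positive and negative parts increase to $\Delta^+$ and $\Delta^-$ as $m\to\infty$. Hence $\Delta$ is integrable and $\mathbb E\Delta=0$. Jensen's inequality gives
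$$d^{-1}\mathbb E\langle G,H\rangle\ge\mathbb E\bar B\ge\exp(\mathbb E\log\bar B)=r.$$
Finally, let
$$\Lambda=-\frac d2\log(1-r^2)+\frac{2r\langle G,H\rangle-r^2(|G|^2+|H|^2)}{2(1-r^2)}.$$
This is the log-likelihood ratio of two standard Gaussian vectors with coordinatewise correlation $r$ against two independent ones. So $e^\Lambda$ has mean 1 under the product law. By the variational inequality for relative entropy, the mutual information is at least $\mathbb E\Lambda\ge-\frac d2\log(1-r^2)$. ∎

We first apply the lemma on finitely many sites.

**Theorem 1** (Sharp bounds on $d$ sites). *Consider a monotone pointwise recursion on a set $\mathcal K$ of $d$ points, and an invariant law $\pi$ that has a density.*

*(i) If a.s. all the slopes of all the maps $F_1(x,\cdot)$ are at least $c\in(0,1)$, then*
$$\beta(n)\ge\frac12-\frac{300}{d\,c^{2n}},\qquad n\ge1.$$

*(ii) If the variables $\log\partial_uF_1(x,X(0,Rx))$ are integrable under $\pi$, and the Lyapunov exponent*
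$$\lambda=\frac1d\sum_{x\in\mathcal K}\mathbb E\log\partial_uF_1(x,X(0,Rx))$$
*is negative, then*
$$\mathcal I(n)\ge-\frac d2\log(1-e^{2\lambda n}),\qquad n\ge1.$$

*(iii) Let $I=\mathbb R$ and $F_t(x,u)=cu+\sqrt{1-c^2}\,N_t(x)$, with $c\in(0,1)$ and independent standard normal $N_t(x)$. Then equality holds in (ii), and $\beta(n)^2\le dc^{2n}/(4(1-c^{2n}))$.*

*Proof.* In the stationary chain, take $\xi=(X(0,R^nx))_x$, $\eta=(X(n,x))_x$ and $\psi_x=F_{0,n}(x,\cdot)$. Then $q$ is the density of $\pi$ and $p(\xi)=q(X(0,\cdot))$. So $p(\xi)$ and $q(\eta)$ have the same law, and $\mathbb P(q(\eta^*)\ge p(\xi))\ge1/2$ by symmetry. Lemma 1(i) with $s=0$ and $\varepsilon=c^n$ gives (i).

Each $X(t-1,Rx)$ has a density and is independent of $F_t$. Hence $F_t(x,\cdot)$ is a.s. differentiable at that point. The chain rule, stationarity and the fact that $R$ permutes $\mathcal K$ give $\mathbb E\log J=n\lambda$. Lemma 1(ii) gives (ii).

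In (iii), $\lambda=\log c$ and the pairs $(\xi_x,\eta_x)$ are independent standard Gaussian pairs with correlation $c^n$. Thus $\mathcal I(n)=-\frac d2\log(1-c^{2n})$. Pinsker's inequality $\beta(n)^2\le\mathcal I(n)/2$ gives the last bound. ∎

Let $\tau=\inf\{n:\beta(n)\le1/4\}$. Theorem 1 shows that
$$\tau\ge\frac{\log(d/1200)}{2\log(1/c)}\ \text{ for every chain in (i)},\qquad\tau\le\Big\lceil\frac{\log(5d)}{2\log(1/c)}\Big\rceil\ \text{ for the chain in (iii)}.\tag{8}$$

The density assumption in (i) is automatic if the chain converges to $\pi$ in total variation from every state. Indeed, the updates have Lipschitz inverses, so a chain started from a density keeps one. Monotonicity cannot be dropped. If $F_t(x,u)$ is the distance from $cu+U_t(x)$ to $2\mathbb Z$, with $U_t(x)$ independent and uniform on $[0,2]$, then the derivatives are $\pm c$ but $\beta(1)=0$.

**Remark 1.** The constant $1/2$ in (i) is optimal. Let $S,S',S_t$ be independent with Laplace transform $e^{-v^\alpha}$, $\alpha\in(0,1)$, and independent of the $N_t(x)$. Take $R$ to be the identity and
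$$F_t(x,u)=cu+\big((1-c^{2\alpha})^{1/\alpha}S_t\big)^{1/2}N_t(x).$$
Given $(S_t)$, the stationary $X(t,\cdot)$ has independent Gaussian coordinates with a common variance $\Sigma_t$. The correlation between dates 0 and $n$ is $c^n(\Sigma_0/\Sigma_n)^{1/2}$. The pair $(\Sigma_0,\Sigma_n)$ is distributed as $(S,c^{2n}S+(1-c^{2\alpha n})^{1/\alpha}S')$, so it converges in total variation to $(S,S')$.

Fix $M>0$ and let $d=\lceil Mc^{-2n}\rceil$. Pinsker's inequality, applied conditionally, gives
$$\limsup_n\beta(n)\le\mathbb E\min\{1,(MS/S')^{1/2}\}.$$
As $\alpha\to0$, $S^{-\alpha}$ converges in law to an exponential variable. The right-hand side therefore tends to $1/2$, however large $M$ is.

We now turn to a general compact space. There may be no finite set invariant under $R$, and $\pi$ need not be invariant under $R$, so the symmetry used above is lost. We replace it by following $d$ sites along their orbits and observing that a probability density on a bounded set cannot typically be very small.

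**Theorem 2** (No mixing in infinite rank). *Consider a strict monotone pointwise recursion and an invariant law $\pi$ of infinite rank. Then $\beta(n)$ does not tend to 0.*

*Suppose in addition that the stationary chain is mixing in the ergodic-theoretic sense, as is the case when $X(t,\cdot)$ is a fixed measurable function of $(F_t,F_{t-1},\dots)$. Then $\beta(n)=1$ for all $n$. Equivalently, for $\pi$-almost every $h$, all the measures $\mathcal P^n(h,\cdot)$ are singular with respect to $\pi$.*

*Proof.* We assume that $\beta(n)\to0$ and bound the rank. Fix $n$ with $\beta(n)\le1/20$. By strictness, there are a compact interval $I_0\subset I$ and $\varepsilon\in(0,1]$ such that, under $\pi$ and with probability at least $19/20$, both of the following hold:

- $X(0,\cdot)$ takes its values in the interior of $I_0$;
- all the slopes on $I_0$ of the maps $F_{0,n}(x,\cdot)$, $x\in\mathcal K$, are at least $\varepsilon$.

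Let $x_1,\dots,x_d$ be sites at which the marginal of $\pi$ is not singular. Let $N$ be a Lebesgue-null Borel set carrying the singular part of this marginal, and let $A=\{h:(h(x_k))_k\notin N\}$. Then $\pi(A)>0$. Start the chain from $\pi_0=\pi(\cdot\mid A)$ and write $\pi_t$ for its law at time $t$. We have
$$\|\pi_t-\pi\|_{TV}\le\beta(t)/\pi(A)\longrightarrow0.\tag{9}$$

For $j\ge0$, put $\xi^j=(X(jn,R^{-jn}x_k))_{k\le d}$. Then
$$\xi^{j+1}_k=F_{jn,(j+1)n}(R^{-(j+1)n}x_k,\xi^j_k).$$
The maps on the right are independent of $\xi^j$. They have locally Lipschitz inverses, so they preserve absolute continuity. Since $\xi^0$ has a density, each $\xi^j$ has a density $p^j$.

Let $m_j$ be a median of $d^{-1}\log p^j(\xi^j)$, and let $|I_0|$ be the length of $I_0$. By (9), for large $j$,
$$\mathbb P\big(p^j(\xi^j)\le(4|I_0|)^{-d}\big)\le\mathbb P(\xi^j\notin I_0^d)+4^{-d}\le\frac1{10}+\frac14<\frac12 .$$
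Thus $(m_j)$ is bounded below, and $m_{j+1}\ge m_j-1$ for infinitely many $j$.

For these $j$, apply Lemma 1(i) to $(\xi,\eta)=(\xi^j,\xi^{j+1})$ with $s=1$. By independence,
$$\mathbb P\big(q(\eta^*)\ge e^{-d}p(\xi)\big)\ge\mathbb P\big(q(\eta^*)\ge e^{dm_{j+1}}\big)\,\mathbb P\big(p(\xi)\le e^{dm_j}\big)\ge\frac14 .$$
By (9), $\mathbb P(J<\varepsilon)\le1/20+o(1)$ as $j\to\infty$. The total variation distance in the lemma is at most
$$\beta(n)+2\|\pi_{jn}-\pi\|_{TV}+\|\pi_{(j+1)n}-\pi\|_{TV}\le\frac1{20}+o(1).$$
In the limit we obtain
$$\frac1{20}\ge\frac14-\frac1{20}-\frac{300e^2}{\varepsilon^2d},$$
that is, $d\le2000e^2/\varepsilon^2$. As $\varepsilon$ does not depend on the sites, the rank is finite. This proves the first assertion.

The second follows from the zero–one law of Berbee (1979); see also Bradley (2005, Section 4). It states that a strictly stationary sequence which is mixing in the ergodic-theoretic sense has either $\beta(n)\to0$ or $\beta(n)=1$ for all $n$. It applies to Polish state spaces through a Borel isomorphism. ∎

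**Remark 2.** The rank condition can often be read off the innovations. Let $F_t(x,u)=\Psi(u,Z(t,x))$, where $\Psi$ is continuously differentiable and both its partial derivatives are positive. The recursion is strict. Conditioning on $X(0,\cdot)$ shows that every invariant law has rank at least that of $Z$. So for such a $\Psi$, no innovation of infinite rank and no homeomorphism $R$ give a $\beta$-mixing chain.

Some rank condition is needed. A Gaussian autoregression with spatially constant innovations is strict, has rank one and is $\beta$-mixing.

## 4 Homogeneous updates and geometric ergodicity

Let $I=(0,\infty)$. The update in (1) is homogeneous of degree one in the pair formed by the old value and the innovation. We keep this property and consider
$$X(t,x)=Z(t,x)\,g\!\left(\frac{X(t-1,Rx)}{Z(t,x)}\right),\tag{10}$$
where $g:[0,\infty)\to(0,\infty)$ is non-decreasing and $a$-Lipschitz for some $a\in(0,1)$. The chain (1) corresponds to $g(r)=\max\{ar,1-a\}$.

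The $Z(t,\cdot)$ are independent copies of a max-stable process $Z$ with standard Fréchet margins and paths in $\mathcal C$. We assume that $Z$ has infinite rank and that $Z\circ R$ has the law of $Z$. These assumptions hold for (4) and any rotation.

We use two facts about $Z$. It is the maximum of a Poisson process of non-negative continuous functions. The intensity $\nu$ of this process is homogeneous of order $-1$ and gives finite mass to $\{\|h\|_\infty>\delta\}$ for each $\delta>0$ (Giné et al., 1990; see also Dombry and Eyi-Minko, 2012). The first fact is that $\|Z\|_\infty$ is therefore a Fréchet variable, so $\mathbb E\|Z\|_\infty^\gamma<\infty$. The second is that
$$\mathcal L(sZ)\text{ and }\mathcal L(Z)\text{ are equivalent for every }s>0.\tag{11}$$
Indeed, $sZ$ corresponds to the intensity $s\nu$. An event $\{Z\in B,\ \min Z>\delta\}$ depends only on the atoms with norm above $\delta$, and finite Poisson processes with proportional intensities have equivalent laws. Letting $\delta\downarrow0$ gives (11).

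**Theorem 3** (Characterisation of geometric ergodicity). *Under the assumptions of this section, the chain (10) has a unique invariant law $\pi$, and $\pi(L)<\infty$.*

*(i) If $g$ is constant on some interval of positive length, then (3) holds.*

*(ii) Otherwise, there is $h\in\mathcal C$ such that $\mathcal P^n(h,\cdot)$ is singular with respect to $\pi$ for all $n$. In particular, (3) fails.*

*(iii) If the slopes of $g$ are bounded away from zero on each compact subinterval of $(0,\infty)$, then $\beta(n)=1$ for all $n$. This applies to every convex $g$ not covered by (i).*

*Proof.* Write $\Psi(u,z)=zg(u/z)$ for $u\ge0$ and $z>0$. This function is $a$-Lipschitz in $u$, and
$$g(0)z\le\Psi(u,z)\le g(0)z+au.\tag{12}$$
At time $t$, the solutions started from 0 at times $t-k$ and $t-k-1$ differ in uniform norm by at most $a^kg(0)\|Z(t-k,\cdot)\|_\infty$. The $\gamma$-th moments of these bounds are summable. The solutions therefore converge uniformly, a.s., to a stationary solution with $\mathbb E\|X(t,\cdot)\|_\infty^\gamma<\infty$. It is positive by (12), and it is a function of the present and past innovations. Two solutions driven by the same innovations approach each other at rate $a^n$, so the invariant law is unique.

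(i) We use Theorem 1.2 of Hairer and Mattingly (2011), which gives (3) for a kernel $\mathcal Q$ under two conditions:

- $\mathcal QL\le bL+K$ for some $b\in(0,1)$ and $K\ge0$;
- for some $M>2K/(1-b)$, the measures $\mathcal Q(h,\cdot)$ with $L(h)\le M$ dominate a common non-zero measure.

By (12), $\mathcal PL\le a^\gamma L+g(0)^\gamma\mathbb E\|Z\|_\infty^\gamma$. So $\mathcal Q=\mathcal P^2$ satisfies the first condition. We check the second for every $M$.

Choose $r,\delta>0$ such that $g$ is constant on $[re^{-3\delta},re^{3\delta}]$, and fix $z\in\mathcal C$ in the support of $\mathcal L(Z)$. By (11) and invariance under $R$, all positive multiples of $z$ and of $z\circ R$ lie in this support. Take $s$ so large that
$$g\big(M^{1/\gamma}e^\delta/(s\min z)\big)\le e^\delta g(0).$$
The event
$$\Omega_0=\left\{\Big\|\log\frac{Z(1,\cdot)}{sz}\Big\|_\infty<\delta,\ \ \Big\|\log\frac{rZ(2,\cdot)}{g(0)s\,(z\circ R)}\Big\|_\infty<\delta\right\}$$
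has positive probability. Start from any $h$ with $L(h)\le M$. On $\Omega_0$, $X(1,\cdot)$ is within a factor $e^{2\delta}$ of $g(0)sz$. Hence $X(1,Rx)/Z(2,x)$ is within a factor $e^{3\delta}$ of $r$ for every $x$, and $X(2,\cdot)=g(r)Z(2,\cdot)$. Therefore
$$\mathcal P^2(h,B)\ge\mathbb P\big(\Omega_0\cap\{g(r)Z(2,\cdot)\in B\}\big)$$
for all Borel sets $B$. This gives (3) for even $n$. It extends to odd $n$ because $\mathcal P$ is bounded for $\|\cdot\|_L$.

(ii) We adapt the category argument that is classical for translations of measures on Banach spaces. Here $g$ is strictly increasing, and so is each $F_{0,n}(x,\cdot)$. Give the continuous maps from $\mathcal K\times I$ to $I$ the Polish topology of locally uniform convergence. By inner regularity, the law of $F_{0,n}$ is carried by countably many compact sets $\mathcal A_{n,i}$ of maps that are strictly increasing in the second variable. Likewise, $\pi$ is carried by countably many compact sets $\mathcal B_j\subset\mathcal C$. Put
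$$\mathcal D_{n,i,j}=\{h\in\mathcal C:\ 1\le h\le2,\ F(\cdot,h(R^n\cdot))\in\mathcal B_j\text{ for some }F\in\mathcal A_{n,i}\}.$$

This set is relatively compact. Take a sequence $(h_m)$ in it, with associated maps $F^{(m)}$. Along a subsequence, $F^{(m)}$ converges to some $F\in\mathcal A_{n,i}$ and $F^{(m)}(\cdot,h_m(R^n\cdot))$ converges uniformly. Then $F(\cdot,h_m(R^n\cdot))$ also converges uniformly. For each $\delta\in(0,1)$, compactness shows that $F(x,v)-F(x,u)$ is bounded away from zero over $x\in\mathcal K$ and $u,v\in[1,2]$ with $v-u\ge\delta$. So the subsequence of $(h_m)$ is Cauchy.

Since $Z$ has infinite rank, $\mathcal K$ is infinite. Thus $\{1\le h\le2\}$ is a closed ball in an infinite-dimensional Banach space. By the theorems of Riesz and Baire, it is not covered by the sets $\mathcal D_{n,i,j}$. Any $h$ in the ball outside their union satisfies $\mathcal P^n(h,\bigcup_j\mathcal B_j)=0$ for all $n$.

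(iii) The slopes of $\Psi(\cdot,z)$ on $I_0$ are those of $g$ on $I_0/z$. As $0<\min Z\le\max Z<\infty$, the recursion is strict. By Theorem 2, it remains to show that $\pi$ has infinite rank.

Choose $M$ with $\pi(\|h\|_\infty\le M)>0$, and put $M'=2aM/g(0)$. For $u\le M$, the map $z\mapsto\Psi(u,z)$ is locally Lipschitz. For almost every $z>M'$, its derivative is
$$g(u/z)-(u/z)g'(u/z)\ge g(0)/2.$$
So its restriction to $(M',\infty)$ has a Lipschitz inverse.

Let $x_1,\dots,x_d$ be sites at which the law of $Z$ is not singular. By (11), the absolutely continuous part of this law is equivalent to each of its dilations, so it charges $(M',\infty)^d$. Hence there is a Borel set $B\subset(M',\infty)^d$ on which the law is non-zero and absolutely continuous. In the stationary chain, the event
$$\{\|X(0,\cdot)\|_\infty\le M,\ (Z(1,x_k))_k\in B\}$$
has positive probability. Conditioning on $X(0,\cdot)$ shows that $(X(1,x_k))_k$ has a density on this event. The rank of $\pi$ is therefore at least that of $Z$.

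Finally, if $g$ is convex and strictly increasing, its slopes on $[r_1,r_2]$ are at least $(g(r_1)-g(0))/r_1>0$ for $r_1>0$. ∎

Theorem 3 has two consequences for the model of Koch and Robert. First, take the innovation (4), any rotation and any $p\in[1,\infty)$. The chain
$$X(t,x)=\big\{(aX(t-1,Rx))^p+((1-a)Z(t,x))^p\big\}^{1/p}\tag{13}$$
has $\beta(n)=1$ for all $n$. Yet its update is within a factor $2^{1/p}$ of the maximum, and it contracts uniform distances at the same rate $a$.

Second, the flat piece in (i) may be arbitrarily short and located anywhere. The linear autoregression, with $g(r)=1-a+ar$, has $\beta(n)=1$ for all $n$. It becomes geometrically ergodic as soon as $g'$ is set to zero on one interval.

**Remark 3.** The contrast is already visible on a finite network. Take the innovation (4) and $R$ equal to the identity, and observe $d$ distinct sites. For (1), the mixing time $\tau$ is bounded uniformly in the sites and in $d$, by (3). For (13), $X^p$ is a linear recursion with slope $a^p$. Its invariant law has a density, being an infinite convolution of laws whose singular parts have a common mass below 1. By (8),
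$$\tau\ge\frac{\log(d/1200)}{2p\log(1/a)},$$
however close to each other the sites are.

## 5 Conclusion

Within the family (10), the geometric ergodicity found by Koch and Robert holds exactly when the update has a flat piece, which lets the innovations erase the initial state in finite time. Updates with slopes at least $c$ and an invariant density need about $\log d/(2\log(1/c))$ steps or more on $d$ sites, and this bound is sharp. Strict recursions of infinite rank are not $\beta$-mixing at all, so inference for them requires another notion of weak dependence.

Two cases remain open. If $g$ is strictly increasing but its slopes are not locally bounded away from zero, we prove singularity from some initial state, but not from almost every one. Also, Theorem 2 does not cover invariant laws of finite rank whose support is infinite-dimensional.
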